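# OPTIMAL STATIONARY PROGRAMS FOR NONCONVEX, DISCRETE-TIME, STOCHASTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the classes of utilities for which multisector stochastic systems always have an optimal stationary program. Each sector has its state in a compact metric space. The class consists of continuous functions and is closed under nonnegative combinations and substitution of variables. Constraints are admitted if they are monotone limits of penalties from the class, or if they carry stocks over unchanged. We prove that an adapted stationary program attains the optimal long-run average, whenever this is finite and in every stationary environment, if and only if no deterministic system of the class has a cycle of period two that beats all steady states. For unconstrained systems from such a class, with continuous and integrably bounded utility, we then characterize optimality pointwise by sectorial prices. Finally, we identify these classes when the one-sector utilities are unrestricted and when the state space is finite.

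*2020 Mathematics Subject Classification*: 93E20, 91B62, 37H05, 90C26

*Key words*: stationary program, golden rule, multivalued dynamics, Jensen inequality, fractional polymorphism, supermodularity

**1. Introduction.** Over a finite horizon, a stochastic system with multivalued dynamics has an optimal program under compactness and semicontinuity assumptions, with no convexity. The long-run theory is different. Its basic object is the golden rule: a program which applies the same function of the observed history at all dates and earns the best possible average utility. Such a program need not exist. A cycle may beat every steady state. In a random environment, optimal behavior may also depend forever on an initial condition which the history of the environment does not reveal. In this paper we ask which structural assumptions rule out all such phenomena.

We answer this for classes of continuous utilities on the powers of a compact metric space, closed under nonnegative combinations and substitution of variables. The only obstruction is a deterministic cycle of period two. If no such cycle beats the steady states of a system in the class, then every system built from the class with a finite long-run value has a golden rule. This holds for every stationary environment and every stationary filtration (Theorem 3.1). Constraints are allowed when they are limits of penalties in the class or storage constraints. If the test fails, then in every ergodic, countably generated environment there is a system whose stationary programs stay a fixed distance from optimality. The characterization concerns classes, and an individual system in a class that fails the test may well have a golden rule.

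In Section 4 we obtain a pointwise necessary and sufficient condition for optimality in the unconstrained, continuous case. In Section 5 we show that a class containing all one-sector utilities passes the test exactly when it is supermodular in a scalar index. For finite state spaces and finitely many rational utilities, the test separates polynomially solvable from NP-hard static optimization.

The finite horizon theory which is our starting point is that of Papageorgiou [18]; see also Pennanen-Perkkiö-Rásonyi [19]. Golden rules for convex models are due to Gale [11] and, under uncertainty, to Radner [20] and Evstigneev [9], among others; see Arkin-Evstigneev [1] and Evstigneev–Schenk-Hoppé [10]. Order replaces convexity in the work of Hopenhayn-Prescott [12] and Arnold-Chueshov [2]. Without such structure, stationary solutions that are functions of the noise may fail to exist (Yor [25], Ochs-Oseledets [17], Dorogovtsev [8]).

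The closest result in method comes from discrete optimization. For a finite domain, Kolmogorov-Thapper-Živný [15] showed that a symmetric randomized average of two points yields one of any finite number of points. Our Proposition 3.1 follows their induction, but replaces their finite Markov chain by a contraction argument valid on compact spaces. From it we construct a measurable barycenter for arbitrary probability measures, and then remove the randomization while keeping stationarity and adaptedness. Polymorphisms have also been applied to Borel constraint problems by Thornton [23].

**2. Preliminaries.** We write $[n]=\{1,\dots,n\}$. If $Y$ is a compact metric space, $\mathcal P(Y)$ is the space of Borel probability measures on $Y$ with the weak topology. It is compact and is metrized by the Kantorovich distance $d_K$. We write $\langle f,\gamma\rangle=\int f\,d\gamma$. If $f:Y\to[-\infty,\infty)$ is upper semicontinuous (*u.s.c.*), then so is $\gamma\to\langle f,\gamma\rangle$.

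Throughout, $(X,d)$ is a nonempty compact metric space. The coordinates of $x\in X^r$ are $x^1,\dots,x^r$, and the marginals of $\gamma\in\mathcal P(X^r)$ are $\gamma^1,\dots,\gamma^r$. For $f\in C(X^r)$ set
$$W_f(\nu_1,\dots,\nu_r)=\max\left[\langle f,\gamma\rangle:\ \gamma^j=\nu_j,\ j\in[r]\right].$$
This function is continuous. Indeed, given $\varepsilon>0$ there is $C$ with $|f(x)-f(y)|\le\varepsilon+C\sum_j d(x^j,y^j)$. Gluing couplings then gives $|W_f(\nu)-W_f(\nu')|\le\varepsilon+C\sum_j d_K(\nu_j,\nu_j')$.

We will use the following two results; see [14, Theorem 18.18] and [4, Proposition 7.27].

**Theorem 2.1 (Novikov).** *A Borel subset of a product of two Polish spaces, all of whose vertical sections are nonempty and compact, contains the graph of a Borel map.*

**Theorem 2.2 (Disintegration).** *If $Y,Z$ are compact metric spaces, $Q\in\mathcal P(Z)$, and $\eta:Y\to\mathcal P(Z\times X)$ is a Borel map whose values have first marginal $Q$, then there is a Borel map $K:Z\times Y\to\mathcal P(X)$ with $\eta(y)(dz,dx)=K(z,y)(dx)\,Q(dz)$ for every $y$.*

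We also fix a Borel map $q:\mathcal P(X)\times[0,1]\to X$ such that $q(\nu,\cdot)$ has law $\nu$ under Lebesgue measure [13, Lemma 3.22].

Let $(\Omega,\mathcal G,\mu)$ be a probability space, with expectation $E$. A *$\mathcal G$-kernel* is a $\mathcal G$-measurable map $\pi:\Omega\to\mathcal P(Y)$. Kernels, identified when they agree a.e., form a convex set. This set is compact in the weakest topology making all maps $\pi\to E\langle h(\omega),\pi(\omega)\rangle$, $h\in L^1(\mathcal G,C(Y))$, continuous. If $\Omega$ is compact metric and $\mathcal G$ is its Borel $\sigma$-field, this is the weak topology of the joint laws on $\Omega\times Y$; see [5].

Finally, we record a consequence of Mazur's lemma in $L^2(\mathcal G,\ell^2)$.

**Theorem 2.3 (Mazur).** *If $g_N:\Omega\to\ell^2$ are uniformly bounded and measurable, then there are convex combinations $\tilde g_N\in\operatorname{conv}\{g_k:k\ge N\}$, with nonrandom coefficients, which converge a.e.*

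This applies to kernels, because $\mathcal P(Y)$ is affinely homeomorphic to a compact convex subset of $\ell^2$.

**3. Stationary, multivalued stochastic systems.** An *environment* consists of a complete probability space $(\Omega,\Sigma,\mu)$, a bimeasurable measure preserving bijection $\theta$ of $\Omega$, and a sub-$\sigma$-field $\Sigma_0$ containing the null sets, such that $\Sigma_k=\theta^{-k}\Sigma_0$ increases with $k$. Thus $x$ is $\Sigma_0$-measurable if and only if $x\circ\theta^k$ is $\Sigma_k$-measurable. The deterministic case is that of a one-point $\Omega$.

A system with $n$ sectors has state space $X^n$. Its problem of horizon $N$, with free initial state, is

$$
(1)\qquad\left|\ \begin{array}{l}
\displaystyle E\sum_{k=0}^{N-1}L(\theta^k\omega,x_k(\omega),x_{k+1}(\omega))\to\sup=M_N\\[2mm]
\text{s.t. } x_{k+1}(\omega)\in F(\theta^k\omega,x_k(\omega))\ \ \mu\text{-a.e.},\qquad x_k\in L^0(\Sigma_k,X^n).
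\end{array}\right.
$$

Here $L^0(\Sigma_k,X^n)$ is the set of $\Sigma_k$-measurable maps, and $\sup\emptyset=-\infty$. A sequence satisfying the constraints is a *program*.

The utilities are drawn from a class $\mathcal C=\{\mathcal C_r\}_{r\ge1}$. By $\overline{\mathcal C}_r$ we denote the set of pointwise limits of nonincreasing sequences in $\mathcal C_r$. We impose the following hypotheses.

$H(\mathcal C)$:
- (a) $\mathcal C_r$ is a convex cone in $C(X^r)$ containing the constants;
- (b) if $f\in\mathcal C_r$ and $i_1,\dots,i_r\in[n]$, not necessarily distinct, then $x\to f(x^{i_1},\dots,x^{i_r})$ belongs to $\mathcal C_n$.

$H(L)$: $L:\Omega\times X^{2n}\to[-\infty,\infty)$ is such that
- (a) $L$ is $\Sigma_1\times B(X^{2n})$-measurable;
- (b) $L(\omega,\cdot)\in\overline{\mathcal C}_{2n}$, and so it is *u.s.c.*;
- (c) $L(\omega,\cdot)\le\varphi(\omega)$ for some integrable $\varphi$.

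$H(F)$: there is a $\Sigma_1$-measurable random set $S(\omega)\subseteq[n]\times[n]$, possibly empty, such that
$$F(\omega,x)=\{y\in X^n:\ L(\omega,x,y)>-\infty,\ \ y^j=x^i\text{ for all }(i,j)\in S(\omega)\}.$$

The set $S(\omega)$ describes storage: the stock of sector $i$ passes unchanged to sector $j$. Other constraints enter through the value $-\infty$. For instance, if $g\in\mathcal C_{2n}$ and $g\le0$, the constraint $g=0$ is imposed by adding $\lim_k kg$ to the utility. If $X$ is an interval and $\mathcal C$ consists of the continuous concave functions, then $\overline{\mathcal C}$ contains all *u.s.c.* concave functions, and we obtain Gale's model with bounded stocks.

By stationarity $M_{N+N'}\le M_N+M_{N'}$, so the long-run value
$$\lambda=\lim_N\frac{M_N}N=\inf_N\frac{M_N}N$$
exists in $[-\infty,\infty)$. A program is *stationary* if $x_k=x\circ\theta^k$ for some $x\in L^0(\Sigma_0,X^n)$. Its utility per period satisfies
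$$J(x)=E\,L(\omega,x(\omega),x(\theta\omega))\le\lambda,$$
and we call it *optimal* if $J(x)=\lambda$. So a stationary program is compared with all programs, stationary or not.

The period two test is the following.

$(T)$: for all $n\ge1$, $f\in\mathcal C_{2n}$ and $x,y\in X^n$, there is $z\in X^n$ with
$$f(z,z)\ge\tfrac12\left[f(x,y)+f(y,x)\right].$$

In a convex model one averages long programs and takes a barycenter. Our space $X$ has no barycenters, so we first build a substitute out of $(T)$.

A *term* on an index set $I$ is a list $e=(f;i_1,\dots,i_r)$ with $f\in\mathcal C_r$ and $i_j\in I$. For $z\in X^I$ we write $e(z)=f(z_{i_1},\dots,z_{i_r})$. Two elements of $[m]^r$ are *disjoint* if they differ in every coordinate. A *matching* is a set of $m$ pairwise disjoint elements of $[m]^r$. Any two disjoint elements lie in a common matching. Given $m$-tuples $a_i=(a_i(1),\dots,a_i(m))\in X^m$, $i\in I$, set
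$$w(e,a)=\max_{\Lambda\text{ matching}}\ \frac1m\sum_{s\in\Lambda}f\big(a_{i_1}(s_1),\dots,a_{i_r}(s_r)\big).$$

**Proposition 3.1.** *If $H(\mathcal C)$ and $(T)$ hold, $m\ge2$, $I$ is finite and $a\in(X^m)^I$, then there is $Q\in\mathcal P(X^I)$ such that $\langle e,Q\rangle\ge w(e,a)$ for every term $e$ on $I$.*

Proof. Each inequality defines a closed subset of the compact space $\mathcal P(X^I)$. So it suffices to treat a finite set of terms. We argue by induction on $m$.

Let $m=2$, and suppose that no $Q$ exists. By separation in finite dimensions, there are $\alpha_e\ge0$ with
$$\sum_e\alpha_e e(z)<\sum_e\alpha_e w(e,a)\quad\text{for all }z\in X^I.$$
For each $e$ choose an element $s^e$ of a maximizing matching. The other element is obtained by exchanging $1$ and $2$ in every coordinate. For $u(1),u(2)\in X^I$ put
$$g(u(1),u(2))=\sum_{e=(f;i_1,\dots,i_r)}\alpha_e\,f\big(u_{i_1}(s^e_1),\dots,u_{i_r}(s^e_r)\big).$$
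Then $g\in\mathcal C_{2|I|}$ and $g(z,z)=\sum_e\alpha_e e(z)$. With $x=(a_i(1))_i$ and $y=(a_i(2))_i$ we have $\frac12[g(x,y)+g(y,x)]=\sum_e\alpha_e w(e,a)$. This contradicts $(T)$.

Now let $m\ge3$ and assume the proposition for $m-1$. To $b\in(X^m)^I$ associate the finite array
$$c(b)_{e,s}=f\big(b_{i_1}(s_1),\dots,b_{i_r}(s_r)\big),\qquad e=(f;i_1,\dots,i_r),\quad s\in[m]^r.$$
Let $D$ be the set of real arrays that are dominated entrywise by a convex combination of arrays $c(b)$. The arrays $c(b)$ form a compact set, so $D$ is closed and convex. Define
$$(Uc)_{e,s}=\max_{\Lambda\ni s}\ \frac1m\sum_{t\in\Lambda}c_{e,t}.$$

We claim that $U(D)\subseteq D$. The entries of $Uc$ are nondecreasing convex functions of $c$, so it is enough to show that $Uc(b)\in D$ for each $b$. Apply the induction hypothesis to the index set $I\times[m]$, attaching to $(i,j)$ the tuple $b_i$ with its $j$th entry deleted. We obtain a probability $Q'$ on $X^{I\times[m]}=(X^m)^I$, and we put $c'=\int c(b')\,dQ'(b')\in D$. If $\Lambda\ni s$ is a matching, then $\Lambda\setminus\{s\}$ is a matching of the shortened tuples. The inequality for the term $(f;(i_1,s_1),\dots,(i_r,s_r))$ therefore gives
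$$c'_{e,s}\ge\frac1{m-1}\sum_{t\in\Lambda\setminus\{s\}}c(b)_{e,t}.$$
Hence $Uc(b)\le\frac1m c(b)+\frac{m-1}m c'\in D$, which proves the claim.

Fix $e$, let $\Lambda^*$ be a matching attaining $w(e,a)$, and put $\delta^k_s=w(e,a)-(U^kc(a))_{e,s}$ for $k\ge1$. Then $\delta^1\ge0$, $\delta^1$ vanishes on $\Lambda^*$, and
$$\delta^{k+1}_s=\min_{\Lambda\ni s}\ \frac1m\sum_{t\in\Lambda}\delta^k_t.$$
So every $\delta^k$ is nonnegative and vanishes on $\Lambda^*$, and $\Delta_k=\max_s\delta^k_s$ is nonincreasing.

Take any $s$, and any $s^*\in\Lambda^*$. Since $m\ge3$, some $t$ is disjoint from both. A matching through $t$ and $s^*$ gives $\delta^{k+1}_t\le(1-\frac1m)\Delta_k$. A matching through $s$ and $t$ then gives
$$\delta^{k+2}_s\le\frac1m\Big(1-\frac1m\Big)\Delta_k+\Big(1-\frac1m\Big)\Delta_k=\Big(1-\frac1{m^2}\Big)\Delta_k.$$
Thus $\Delta_k\to0$. Since $D$ is closed, the array with entries $w(e,a)$ belongs to $D$. So there is a random $b$ for which $c(b)_{e,s}$ has mean at least $w(e,a)$ for all $e$ and $s$. Taking $s=(1,\dots,1)$, we see that the law of $(b_i(1))_{i\in I}$ is the required $Q$.

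Q.E.D.

The next result is a Jensen inequality. Its barycenter is random, is Borel in the measure, and is the same for the whole class.

**Proposition 3.2.** *If $H(\mathcal C)$ and $(T)$ hold, then there are a compact metric space $Z$, a measure $Q\in\mathcal P(Z)$ and a Borel map $K:Z\times\mathcal P(X)\to\mathcal P(X)$ such that, for all $r\ge1$, $f\in\overline{\mathcal C}_r$ and $\gamma\in\mathcal P(X^r)$,*
$$(2)\qquad\langle f,\gamma\rangle\le\int_Z\big\langle f,\ K(z,\gamma^1)\otimes\dots\otimes K(z,\gamma^r)\big\rangle\,dQ(z).$$

Proof. Let $\{\nu_i\}_{i\ge1}$ be dense in $\mathcal P(X)$ and let $Z=X^{\mathbb N}$. First we find $Q\in\mathcal P(Z)$ with
$$(3)\qquad\langle e,Q\rangle\ge W_f(\nu_{i_1},\dots,\nu_{i_r})\quad\text{for every term }e=(f;i_1,\dots,i_r)\text{ on }\mathbb N.$$
By compactness it suffices to treat finitely many terms, and these involve a finite index set $I$. For $i\in I$ choose tuples $a^m_i\in X^m$ whose empirical measures tend to $\nu_i$ as $m\to\infty$.

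For a given term, choose $m$ points of $X^r$ whose empirical measures tend to a coupling attaining the right side of (3). The empirical measure of their $j$th coordinates is at $d_K$-distance $o(1)$ from that of $a^m_{i_j}$. By Birkhoff's theorem on doubly stochastic matrices, this distance is realized by a permutation. The $r$ permutations define a matching, and the uniform continuity of $f$ yields
$$\liminf_m w(e,a^m)\ge W_f(\nu_{i_1},\dots,\nu_{i_r}).$$
So any cluster point of the measures given by Proposition 3.1 satisfies the finitely many inequalities. This proves (3).

Let $\mathcal Y$ be the compact metric space of measures $\eta\in\mathcal P(Z\times X)$ with first marginal $Q$, and write $\eta(dz,dx)=\eta_z(dx)Q(dz)$. For $f\in\mathcal C_r$ set
$$B_f(\eta^{(1)},\dots,\eta^{(r)})=\int_Z\langle f,\ \eta^{(1)}_z\otimes\dots\otimes\eta^{(r)}_z\rangle\,dQ(z).$$
With all arguments but one fixed, this has the form $\int\langle h(z),\eta_z\rangle dQ(z)$, where $h:Z\to C(X)$ is bounded and measurable. So $B_f$ is continuous in each argument separately. Let $\zeta_i\in\mathcal Y$ be the law of $(z,z_i)$ under $Q$. Then (3) reads
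$$(4)\qquad B_f(\zeta_{i_1},\dots,\zeta_{i_r})\ge W_f(\nu_{i_1},\dots,\nu_{i_r}).$$

For $\nu\in\mathcal P(X)$ let $i(k,\nu)$ be the least $i$ with $d_K(\nu_i,\nu)<1/k$. The pairs $(\nu,\eta)$ such that $\eta$ is a cluster point of $\{\zeta_{i(k,\nu)}\}_k$ form a Borel set with nonempty compact sections. Theorem 2.1 gives a Borel choice $\eta(\nu)$ of a cluster point.

In (4) put $i_1=i(k,\gamma^1)$ and pass to the limit along a subsequence on which $\zeta_{i_1}\to\eta(\gamma^1)$. The resulting inequality holds for all $i_2,\dots,i_r$, so we may repeat this in the second argument, and so on. Each step uses only the separate continuity of $B_f$ and the continuity of $W_f$. After $r$ steps,
$$B_f(\eta(\gamma^1),\dots,\eta(\gamma^r))\ge W_f(\gamma^1,\dots,\gamma^r)\ge\langle f,\gamma\rangle.$$
Let $K$ be the disintegration of $\eta(\cdot)$ from Theorem 2.2. Then (2) holds for $f\in\mathcal C_r$. It extends to $\overline{\mathcal C}_r$ by monotone convergence.

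Q.E.D.

We now relax the stationary problem, asking for consistency only of the one-sector marginals. This is the analogue of the linear relaxation in [15]. A *relaxed program* is a $\Sigma_1$-kernel $\pi:\Omega\to\mathcal P(X^{2n})$ such that, $\mu$-a.e.,
$$(5)\qquad\pi^{n+i}(\omega)=\pi^i(\theta\omega)\quad\text{for }i\in[n],$$
$$(6)\qquad\pi^{n+j}(\omega)=\pi^i(\omega)\quad\text{for }(i,j)\in S(\omega).$$
By (5), the marginals $\pi^i=\pi^{n+i}\circ\theta^{-1}$, $i\in[n]$, are $\Sigma_0$-measurable. For any $\Sigma_1$-kernel put $R(\pi)=E\langle L(\omega,\cdot),\pi(\omega)\rangle$, and let $\rho$ be the supremum of $R$ over relaxed programs. The following property is immediate from (5) and (6).

$(*)$ If $\pi$ is a relaxed program and $\Phi:\mathcal P(X)\to\mathcal P(X)$ is Borel, then every $\Sigma_1$-kernel with marginals $\Phi(\pi^l(\omega))$, $l\in[2n]$, is a relaxed program.

**Proposition 3.3.** *If $H(\mathcal C)$, $H(L)$, $H(F)$ hold and $\lambda>-\infty$, then $\lambda\le\rho<\infty$ and $\rho$ is attained.*

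Proof. Clearly $\rho\le E\varphi$. For each $N$ take a program $x_0,\dots,x_N$ with utility at least $N\lambda-1$, and put
$$\pi_N(\omega)=\frac1N\sum_{k=0}^{N-1}\delta_{(x_k(\theta^{-k}\omega),\ x_{k+1}(\theta^{-k}\omega))}.$$
This is a $\Sigma_1$-kernel which satisfies (6), and $R(\pi_N)\ge\lambda-1/N$. The measures $\pi_N^{n+i}(\omega)$ and $\pi^i_N(\theta\omega)$ are the averages of the point masses at $x^i_k(\theta^{1-k}\omega)$ over $1\le k\le N$ and over $0\le k\le N-1$, respectively. So they differ by at most $2/N$ in total variation.

By Theorem 2.3, convex combinations of the tails of $\{\pi_N\}$ converge a.e. to a kernel $\pi$, and $\pi$ satisfies (5) and (6). Since $R$ is affine, upper semicontinuity and Fatou's lemma, with the bound $\varphi$, give $R(\pi)\ge\lambda$. The same limit argument, applied to a maximizing sequence of relaxed programs, shows that $\rho$ is attained.

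Q.E.D.

For the converse part of the main theorem we need an adapted version of a familiar fact about cocycles.

**Proposition 3.4.** *If $\theta$ is ergodic and $\Sigma_0$ is countably generated up to null sets, then there is a $\Sigma_1$-measurable $\xi:\Omega\to\{-1,1\}$ which is not a.e. equal to $h\cdot(h\circ\theta)$ for any $\Sigma_0$-measurable $h:\Omega\to\{-1,1\}$.*

Proof. Let $G_k$ be the multiplicative group of classes of $\Sigma_k$-measurable signs, with the $L^1$-metric. It is a Polish group. The map $\partial h=h\cdot(h\circ\theta)$ is a continuous homomorphism from $G_0$ to $G_1$, and by ergodicity its kernel is $\{-1,1\}$. If $\Sigma_0$ is finite up to null sets, then $G_0$ and $G_1$ have the same finite cardinality, so $\partial$ is not onto.

Otherwise, for $0<\varepsilon<1/4$ there is $A\in\Sigma_0$ with $0<\mu(A)<\varepsilon$. The sets $A\cup\theta A\cup\dots\cup\theta^{N}A$ lie in $\Sigma_0$, and their measures increase to $1$ in steps smaller than $\varepsilon$. One of them, $B$, has measure in $[\frac12,\frac12+\varepsilon]$. Let $h=-1$ on $B$ and $h=1$ elsewhere. Then
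$$\mu(\partial h=-1)=\mu(B\,\triangle\,\theta^{-1}B)\le2\varepsilon.$$
A continuous surjective homomorphism of Polish groups is open [3, Theorem 1.2.6]. So if $\partial$ were onto, for small $\varepsilon$ we would have $\partial h=\partial h'$ with $\mu(h'=-1)<1/4$. Then $h=\pm h'$, which is incompatible with the measure of $B$.

Q.E.D.

We come to the main result of the paper.

**Theorem 3.1.** *If $H(\mathcal C)$ holds, then the following are equivalent:*

*(i) $\mathcal C$ satisfies $(T)$;*

*(ii) in every environment and for every $n$, each system satisfying $H(L)$, $H(F)$ and $\lambda>-\infty$ has an optimal stationary program;*

*(iii) for every $n$, each deterministic system with $L\in\mathcal C_{2n}$ and $F\equiv X^n$ has an optimal steady state;*

*(iv) the conclusion of (ii) holds in at least one ergodic environment in which $\Sigma_0$ is countably generated up to null sets.*

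*When these hold, $\lambda=\rho$ for all systems in (ii). When they fail, every environment of the kind described in (iv) carries a system, satisfying $H(L)$ and $H(F)$, for which the supremum of $J$ over stationary programs is strictly less than $\lambda$.*

Proof. (i) $\Rightarrow$ (ii): By Proposition 3.3, $\rho$ is finite and there is a relaxed program $\pi$ with $R(\pi)=\rho$.

*Step 1: there is an optimal relaxed program consisting of product measures.* With $Z,Q,K$ from Proposition 3.2, put
$$\sigma_z(\omega)=\bigotimes_{l=1}^{2n}K(z,\pi^l(\omega)).$$
By $(*)$ each $\sigma_z$ is a relaxed program, so $R(\sigma_z)\le\rho$. Apply (2) to $f=L(\omega,\cdot)$ and $\gamma=\pi(\omega)$, and integrate over $\omega$. Fubini's theorem, which applies by $H(L)$(c), gives $\int R(\sigma_z)\,dQ(z)\ge\rho$. So we can fix $z$ such that $\sigma=\sigma_z$ satisfies $R(\sigma)=\rho$.

Write $\ell(\omega,\tau)=\langle L(\omega,\cdot),\tau(\omega)\rangle$. The function $\ell(\cdot,\sigma)$ is integrable. Every $\Sigma_1$-kernel $\tau$ with the same $2n$ marginals as $\sigma$ satisfies
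$$(7)\qquad\ell(\omega,\tau)\le\ell(\omega,\sigma)\quad\mu\text{-a.e.}$$
Otherwise, replacing $\sigma$ by $\tau$ on the set where (7) fails would give a relaxed program of value greater than $\rho$.

*Step 2: the coordinates can be driven by one common random number.* Let $\gamma(\omega)$ be the law of $t\to(q(\sigma^l(\omega),t))_{l\in[2n]}$ under Lebesgue measure. This is a $\Sigma_1$-kernel with the same marginals as $\sigma$. We claim that $R(\gamma)\ge\rho$.

Partition $X$ into finitely many Borel sets of diameter at most $1/k$, and let $B$ range over the products of $2n$ of these sets. If $\sigma(\omega)(B)=0$, then some factor of $B$ is null for the corresponding marginal, and so $\gamma(\omega)(B)=0$. Using only the cells with $\sigma(\omega)(B)>0$, define
$$\gamma_k(\omega)=\sum_B\gamma(\omega)(B)\ \sigma(\omega)(\,\cdot\mid B),\qquad\varepsilon_k(\omega)=\tfrac12\min_B\sigma(\omega)(B).$$
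Because $\sigma(\omega)$ is a product measure, $\gamma_k$ has the same marginals as $\sigma$. Also $\varepsilon_k\gamma_k\le\sigma$. Hence
$$\sigma=\varepsilon_k\gamma_k+(1-\varepsilon_k)\tau_k$$
for a $\Sigma_1$-kernel $\tau_k$ which again has these marginals. Inequality (7) for $\tau_k$ now forces $\ell(\omega,\gamma_k)\ge\ell(\omega,\sigma)$ a.e.

The measures $\gamma_k(\omega)$ and $\gamma(\omega)$ give equal mass to every cell, so $\gamma_k(\omega)\to\gamma(\omega)$ weakly. By upper semicontinuity, $\ell(\omega,\gamma)\ge\ell(\omega,\sigma)$ a.e. This proves the claim.

*Step 3: the random number can be fixed.* For $t\in[0,1]$ put $y_t(\omega)=(q(\sigma^i(\omega),t))_{i\in[n]}$. This map is $\Sigma_0$-measurable. By (5) and $(*)$, the point mass at $(y_t(\omega),y_t(\theta\omega))$ is a relaxed program. So it obeys the storage constraints, and its value $J(y_t)$ is at most $\rho$. By Step 2,
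$$\int_0^1J(y_t)\,dt=R(\gamma)\ge\rho.$$
Hence $J(y_t)=\rho$ for some $t$. In particular $L(\omega,y_t(\omega),y_t(\theta\omega))>-\infty$ a.e., so $y_t$ generates a stationary program. Therefore $\rho=J(y_t)\le\lambda\le\rho$. This program is optimal and $\lambda=\rho$.

(ii) $\Rightarrow$ (iii) and (ii) $\Rightarrow$ (iv) are obvious.

(iii) $\Rightarrow$ (i): Take $L=f$. The program $x,y,x,y,\dots$ shows that $\lambda\ge\frac12[f(x,y)+f(y,x)]$, and an optimal steady state $z$ has $f(z,z)=\lambda$.

(iv) $\Rightarrow$ (i): It suffices to prove the last assertion of the theorem. The construction is modelled on Tsirelson's equation [25]. If $(T)$ fails for $f$, then $g(x,y)=\frac12[f(x,y)+f(y,x)]$ is symmetric, belongs to $\mathcal C_{2n}$, and satisfies $\max g>\max_z g(z,z)$.

Take $\xi$ from Proposition 3.4. Consider the system with state $(x,y)\in X^{2n}$ and utility $g(x,y)$, whose storage constraints keep $(x,y)$ when $\xi=1$ and replace it by $(y,x)$ when $\xi=-1$. Its value is $\lambda=\max g$.

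For a stationary program, the set $\{x(\omega),y(\omega)\}$ is $\theta$-invariant, so it equals a constant set $\{a,b\}$ a.e. Suppose $a\ne b$, and let $h=1$ where $x=a$ and $h=-1$ elsewhere. Then $\xi=h\cdot(h\circ\theta)$, which is impossible. So $a=b$, and the program earns at most $\max_z g(z,z)<\lambda$.

Q.E.D.

**Remark:** Some restriction on the constraints is necessary, as the standard example of a three-cycle shows (cf. [15]). Let $X=\mathbb Z/3\mathbb Z$. The relation $y=x+1$ is preserved by the commutative operation which sends $(a,a)$ to $a$ and $\{a,a+1\}$ to $a+1$. So all functions built from its $\{0,-\infty\}$-valued indicator satisfy the inequality in $(T)$. Yet the system $x_{k+1}=x_k+1$ has no steady state.

**4. Stationary prices.** In this section we characterize optimal stationary programs by a pointwise condition. It is a nonlinear counterpart of the price conditions for convex models in [9] and [20]. The part of the Bellman function is played by a sum of functions of one sector each. We treat systems without constraints.

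$H(L)'$: $H(L)$ holds, $L(\omega,\cdot)$ is real valued and continuous, $\|L(\omega,\cdot)\|_\infty$ is integrable, and $F\equiv X^n$, with $S=\emptyset$.

A *price system* is a vector $p=(p_1,\dots,p_n)$ with $p_i\in L^1(\Sigma_1,C(X))$. Put $v_i=E^{\Sigma_0}p_i$ and define the profit
$$\Pi_p(\omega,x,y)=L(\omega,x,y)+\sum_{i=1}^n\left[v_i(\theta\omega,y^i)-p_i(\omega,x^i)\right].$$
So inputs are charged at current prices, and outputs are credited at the expected prices of the next period. Let $V(p)=E\max_{x,y}\Pi_p(\omega,x,y)$. This functional is convex and norm continuous.

**Proposition 4.1.** *If $H(\mathcal C)$ and $H(L)'$ hold, then $\inf_pV(p)=\rho$ and the infimum is attained.*

Proof. For any $\Sigma_1$-kernel $\pi$, the map $\pi^{n+i}\circ\theta^{-1}$ is $\Sigma_0$-measurable. Since $\theta$ preserves $\mu$, it follows that
$$(8)\qquad E\langle\Pi_p(\omega,\cdot),\pi(\omega)\rangle=R(\pi)+\sum_{i=1}^nE\big\langle p_i(\omega),\ \pi^{n+i}(\theta^{-1}\omega)-\pi^i(\omega)\big\rangle.$$
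The infimum of (8) over $p$ is $R(\pi)$ if (5) holds, and is $-\infty$ otherwise. Its maximum over $\pi$ is $V(p)$, by measurable selection of a maximizer. The expression is affine and continuous in each variable, and the kernels form a compact convex set. So the minimax theorem [21] gives $\inf V=\rho$.

For attainment we use the transform familiar from optimal transport. Given $p$, let $c(\omega)=\max\Pi_p(\omega,\cdot)$ and
$$\tilde p_1(\omega,a)=p_1(\omega,a)+\max\left[\Pi_p(\omega,x,y):\ x^1=a\right]-c(\omega).$$
Then $\tilde p_1\le p_1$. Replacing $p_1$ by $\tilde p_1$, with $v_1$ kept fixed, leaves the profit at most $c(\omega)$. Replacing next $v_1$ by $E^{\Sigma_0}\tilde p_1\le v_1$ can only lower the profit. So $V$ does not increase.

The function $p_1(\omega,a)$ cancels in the definition of $\tilde p_1$. Hence $\tilde p_1(\omega,\cdot)$ inherits the modulus of continuity of $L(\omega,\cdot)$, and its oscillation is at most $2\|L(\omega,\cdot)\|_\infty$. Treat $p_2,\dots,p_n$ successively in the same way. Finally, subtract $p_i(\omega,a_0)$ from each $p_i$, where $a_0\in X$ is fixed. This changes the profit by a function of $\omega$ with mean zero, so it does not change $V$.

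Thus there is a minimizing sequence which, for a.e. $\omega$, is equicontinuous and bounded by $2\|L(\omega,\cdot)\|_\infty$. Let $\{a_l\}$ be dense in $X$, and apply Theorem 2.3 to the vectors
$$\left(\frac{2^{-l}\,p_i(\omega,a_l)}{1+\|L(\omega,\cdot)\|_\infty}\right)_{i,l}.$$
We obtain convex combinations which converge a.e. at every $a_l$. By equicontinuity they converge a.e. in $C(X)^n$, and by dominated convergence they converge in $L^1$. Since $V$ is convex and continuous, their limit minimizes $V$.

Q.E.D.

**Theorem 4.1.** *If $H(\mathcal C)$, $(T)$ and $H(L)'$ hold, then optimal stationary programs exist, and there is a price system $p$ such that $x\in L^0(\Sigma_0,X^n)$ generates an optimal stationary program if and only if*
$$\Pi_p(\omega,x(\omega),x(\theta\omega))=\max\left[\Pi_p(\omega,a,b):\ a,b\in X^n\right]\quad\mu\text{-a.e.}$$

Proof. Under $H(L)'$ the value $\lambda$ is finite, so Theorem 3.1 gives existence and $\lambda=\rho$. By Proposition 4.1 there is $p$ with $V(p)=\lambda$. Applying (8) to the point mass at $(x(\omega),x(\theta\omega))$, we get
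$$\lambda-J(x)=E\left[\max\Pi_p(\omega,\cdot)-\Pi_p(\omega,x(\omega),x(\theta\omega))\right].$$
The integrand is nonnegative, so it vanishes a.e. exactly when $J(x)=\lambda$.

Q.E.D.

**5. Classes that pass the test.** A *mean* on $X$ is a finite family of commutative maps $m_j:X\times X\to X$ with weights $\alpha_j\ge0$ of sum one. The maps need not be continuous, measurable or associative. They act on $X^r$ coordinatewise. A function $f$ on $X^r$ is *concave for the mean* if
$$(9)\qquad\sum_j\alpha_jf(m_j(x,y))\ge\tfrac12\left[f(x)+f(y)\right]\quad\text{for all }x,y\in X^r.$$
In [15] and [22] such a mean is called a binary symmetric fractional polymorphism.

**Proposition 5.1.** *The continuous functions that are concave for a given mean form a class satisfying $H(\mathcal C)$ and $(T)$. Conversely, if $X$ is finite and $H(\mathcal C)$, $(T)$ hold, then all members of $\mathcal C$ are concave for one mean.*

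Proof. Hypothesis $H(\mathcal C)$ is clear. Apply (9) to the points $(x,y)$ and $(y,x)$ of $X^{2n}$. By commutativity each $m_j$ sends this pair to a point $(z_j,z_j)$, and the best $z_j$ verifies $(T)$.

Conversely, let $I$ be the family of subsets $\{a,b\}$ of $X$ with one or two elements, and attach to each the pair $(a,b)$, in either order. Every $z\in X^I$ defines a commutative map $m_z(a,b)=z_{\{a,b\}}$. Give it the weight $Q(\{z\})$, with $Q$ from Proposition 3.1. The inequality for the term $(f;\{x^1,y^1\},\dots,\{x^r,y^r\})$ implies (9).

Q.E.D.

The arithmetic midpoint gives the concave class. The maps $\max$ and $\min$, with equal weights, give the supermodular class. Theorem 3.1 applies equally to geodesic midpoints in any compact, uniquely geodesic space, with no curvature assumption. It also applies to midpoints in a finite tree, rounded toward and away from a root; see [15] for this and other discrete examples.

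When the utilities of the separate sectors are arbitrary, only one mechanism remains. For finite $X$ this goes back to [6], [16] and [15], and our proof adapts their use of tournaments.

Let $\mathcal G$ be the set of functions on $X^2$ obtained from members of $\mathcal C$ by freezing all variables but two. By $H(\mathcal C)$(b), it is closed under exchanging the two variables. Put
$$\Delta g(a,a';b,b')=g(a,b)+g(a',b')-g(a,b')-g(a',b).$$

**Theorem 5.1.** *If $H(\mathcal C)$ holds and $\mathcal C_1=C(X)$, then the equivalent statements of Theorem 3.1 hold if and only if there is a continuous $u:X\to\mathbb R$ such that*
$$\Delta g(a,a';b,b')\ge0\quad\text{whenever }g\in\mathcal G,\ u(a)\ge u(a'),\ u(b)\ge u(b').$$

Proof. $\Downarrow$: We first find a function $\chi$, choosing an element from each two-point subset of $X$, such that for all $g\in\mathcal G$
$$(10)\qquad\Delta g(a,a';b,b')>0\ \Longrightarrow\ \big(\chi\{a,a'\}=a\iff\chi\{b,b'\}=b\big).$$
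By Tychonoff's theorem it suffices to satisfy finitely many of these conditions. Let $Y$ be a finite set containing all points involved, including the frozen ones. Apply Proposition 3.1, with $m=2$, to the subsets of $Y$ with one or two elements, as in the preceding proof.

The terms $(\pm\psi;\{a,a'\})$, $\psi\in C(X)$, show that $z_{\{a,a'\}}$ has law $\frac12(\delta_a+\delta_{a'})$ under $Q$. In particular $z_{\{a\}}=a$ a.s. Suppose that $\Delta g(a,a';b,b')>0$, so that $a\ne a'$ and $b\ne b'$. For some $\beta\in[0,1]$, the pair $(z_{\{a,a'\}},z_{\{b,b'\}})$ takes each of the values $(a,b')$ and $(a',b)$ with probability $\beta/2$. The mean of $g$ at this pair is
$$\tfrac12\left[g(a,b)+g(a',b')\right]-\tfrac\beta2\,\Delta g(a,a';b,b').$$
By Proposition 3.1, with singletons in the frozen places, this is at least $\frac12[g(a,b)+g(a',b')]$. So $\beta=0$, and $Q$-almost every $z$ satisfies the given conditions. Hence $\chi$ exists.

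Write $a\rhd a'$ if $a=a'$ or $\chi\{a,a'\}=a$. Applying (10) with $a$ and $a'$ exchanged, we see that
$$(11)\qquad a\rhd a',\ b\rhd b'\ \Longrightarrow\ \Delta g(a,a';b,b')\ge0.$$
Define $a\succeq a'$ to mean that $\Delta g(a,a';b,b')\ge0$ for all $g\in\mathcal G$ and all $b\rhd b'$. This relation is closed and transitive. By (11) it contains $\rhd$, so it is total. A closed total preorder on a separable metric space is represented by a continuous real function (Debreu [7]). Let $u$ be such a function.

Now let $a\succeq a'$ and $b\succeq b'$. If $b\rhd b'$, the required inequality holds by definition. If $a\rhd a'$, it holds by definition after exchanging the variables of $g$. In the remaining case $a'\rhd a$ and $b'\rhd b$, so (11) gives
$$\Delta g(a,a';b,b')=\Delta g(a',a;b',b)\ge0.$$

$\Uparrow$: Order $X$ totally according to $u$, breaking ties by any fixed total order. Every member of $\mathcal C$ has increasing differences in each pair of variables. On a finite product of chains this implies supermodularity (Topkis [24]). So all members are concave for the mean formed by $\max$ and $\min$, and Proposition 5.1 gives $(T)$.

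Q.E.D.

**Remark:** Consider the class generated by all continuous one-sector utilities and the adjustment term $-d(a,b)$. It passes the test if and only if $X$ is isometric to a subset of the line. Indeed, for $u(a)\ge u(b)\ge u(c)$, the inequality $\Delta(-d)(a,b;b,c)\ge0$ forces $d(a,c)=d(a,b)+d(b,c)$. So the distance from a minimizer of $u$ is an isometric embedding. Conversely, $-|a-b|$ is supermodular on the line.

Finally, let $X$ be finite and let $\Gamma$ be a finite set of rational-valued functions on powers of $X$. The *static problem* for $\Gamma$ is to maximize a given sum of functions from $\Gamma$, each applied to a specified list of variables. Thapper-Živný [22] proved that this problem is solvable in polynomial time if all members of $\Gamma$ are concave for one mean, and is NP-hard otherwise. Their dividing line is therefore also the one for stochastic golden rules.

**Theorem 5.2.** *Let $X$ and $\Gamma$ be as above, and let $\mathcal C$ be the smallest class containing $\Gamma$ and satisfying $H(\mathcal C)$. If statement (ii) of Theorem 3.1 holds for $\mathcal C$, then the static problem for $\Gamma$ is solvable in polynomial time. If it does not, the static problem is NP-hard.*

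Proof. Concavity for a mean passes from $\Gamma$ to $\mathcal C$. So by Theorem 3.1 and Proposition 5.1, statement (ii) holds exactly when all members of $\Gamma$ are concave for one mean. Now apply the theorem of [22] just quoted.

Q.E.D.
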